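# Limits on the rate of strong uniform laws of large numbers for negatively dependent weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Spencer and Miller proved strong uniform laws with normalization $n^{1/p}$, $p<2$, for i.i.d. data with negatively orthant dependent (NOD) random weights. This article asks how small the resampling error of such sums can be when the weights are redrawn for each $n$, satisfy moment bounds, and have average variance bounded below. For weights independent of the data and bounded nondegenerate functions, the error is at least of order $\sqrt{n\log n}$ infinitely often. We then allow weights that depend on the data and are conditionally NOD. For $a$-Hölder functions of a $D$-dimensional parameter with more than two moments, the best worst-case rate is $\sqrt n(\log n)^{-a/D}$, up to a factor $\sqrt{\log\log n}$. Thus $p=2$ becomes attainable, while $p>2$ in general does not. For half-samples, linear functions, and data with a density on $[0,1]^u$, $u\ge3$, the best almost sure bound is exactly $\lambda n^{1/2-1/u}$, where $\lambda$ is determined by minimum Euclidean matching. This last restriction concerns only strong laws: if the density is bounded below, another NOD half-sampling scheme keeps the error bounded in probability.

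## 1 Introduction

Resampling methods replace a sum over the data by a randomly weighted sum, and their justification often requires the two to be close uniformly over a parameter. Spencer and Miller (2022) observed that the bootstrap, the Bayesian bootstrap, the jackknife, and many related procedures have NOD weights, and proved strong uniform laws for this whole class. Their fastest law, Theorem 3, has normalization $n^{1/p}$ with $p<2$, under Hölder, covering number, and moment conditions. For a single function, Chen et al. (2019) give an upper bound of order $\sqrt{n\log n}$, an order familiar from Efron's bootstrap (Ahmed et al., 2001).

Negative dependence is also used to improve on independent sampling, by making the weights of similar observations negatively correlated. Gerber et al. (2019) and Li et al. (2022) bound the variance of resampling along a Hilbert curve, and the latter prove that its order is optimal among ordered stratified schemes. Bardenet et al. (2024) obtain improved uniform bounds, with high probability, for determinantal samples. Kallus (2018) and Bai (2022) prove variance optimality properties of matched pairs. Without the NOD requirement, much finer balance is possible (Deville and Tillé, 2004; Harshaw et al., 2024; Ercan, 2026). These results do not determine how fast a strong uniform law can be within the NOD class.

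Here we give lower bounds over that class and construct schemes that match them, in one case up to an iterated logarithm and in another exactly. For data-dependent weights, the lower bounds start from second-moment calculations of the kind introduced by Sen (1953) and Yates and Grundy (1953). The main work is in the constructions. Matched pairs with independent signs have small variance, but the usual passage to an almost sure bound costs a factor $\sqrt{\log n}$. Rejecting unbalanced draws, as in rerandomization (Morgan and Rubin, 2012), avoids this cost but can destroy the NOD property. We show that after a suitably smooth rejection step, randomly rewiring a vanishing fraction of the pairs restores every orthant inequality.

Section 2 states the results. Section 3 discusses the schemes they cover and describes the rewiring, and Section 4 contains the proofs.

## 2 Main results

Theorem 1 treats weights that are independent of the data. Theorem 2 treats data-dependent weights under the conditions of Spencer and Miller. Theorems 3 and 4 compare strong and weak laws for linear functions. Throughout, $X_1,X_2,\ldots\in\mathbb R^u$ are i.i.d., and $\mathbb P^*,\mathbb E^*$ denote conditioning on this sequence.

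**Definition 1.** Variables $Y_1,\ldots,Y_n$ are *NOD* if, for all real $t_1,\ldots,t_n$,
$$\mathbb P(Y_j\le t_j\ \forall j)\le\prod_j\mathbb P(Y_j\le t_j),\qquad \mathbb P(Y_j> t_j\ \forall j)\le\prod_j\mathbb P(Y_j> t_j).$$

**Definition 2.** A *scheme* is an array $(W_{nj})_{j\le n}$ whose rows are independent under $\mathbb P^*$, with the law of row $n$ depending only on $X_1,\ldots,X_n$. It is *NOD* if each row is NOD under $\mathbb P^*$. It is a *half-sampling scheme* if $W_{nj}\in\{0,2\}$, $\mathbb E^*W_{nj}=1$, and $|\sum_jW_{nj}-n|\le1$.

Write $\xi_{nj}=W_{nj}-\mathbb E^*W_{nj}$ and $V_n=\sum_j\mathbb E^*\xi_{nj}^2$. For $H:\Theta\times\mathbb R^u\to\mathbb R$, the *resampling error* is
$$\Delta_n=\sup_{\theta\in\Theta}\Big|\sum_{j=1}^n\xi_{nj}H(\theta,X_j)\Big|.$$
When $\mathbb E^*W_{nj}=1$, the centered sum studied by Spencer and Miller is the sum above plus $\sum_j(H(\theta,X_j)-\mathbb EH(\theta,X_1))$. The latter term does not involve the weights, so $\Delta_n$ is the part that a better scheme can reduce.

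The first three conditions below are theirs. The fourth is their moment condition on the weights, together with a variance bound that excludes trivial schemes such as $W_{nj}\equiv1$.

**Condition 1.** $(\Theta,d)$ is a compact metric space, and $H(\theta,x)$ is continuous in $\theta$ and measurable in $x$.

**Condition 2.** There are $a,M,\delta>0$ such that $|H(\theta,x)-H(\theta',x)|\le Md(\theta,\theta')^a$ for all $x$ whenever $d(\theta,\theta')<\delta$.

**Condition 3.** There are $c_0,D>0$ such that, for $0<r\le1$, at most $c_0r^{-D}$ open balls of radius $r$ are needed to cover $\Theta$.

**Condition 4.** For some $q>2$, almost surely, $\sum_j\mathbb E^*|W_{nj}|^q=O(n)$ and $\liminf_nV_n/n>0$.

Every half-sampling scheme satisfies Condition 4 for all $q$.

**Theorem 1.** *Let $H$ be bounded and satisfy Condition 1. For every NOD scheme that is independent of the data and satisfies Condition 4 for all $q>2$,*
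$$\limsup_{n\to\infty}\frac{\Delta_n}{\sqrt{2V_n\log n}}\ge\sup_{\theta\in\Theta}\operatorname{Var}(H(\theta,X_1))^{1/2}\quad\text{a.s.}$$

Thus no such scheme reaches $p=2$ for a nondegenerate bounded $H$. This changes when the weights may depend on the data.

**Theorem 2.** *Let $a,D>0$.*

*(a) There are $\Theta$ and a bounded $H$ satisfying Conditions 1–3, with $X_1$ uniform on $[0,1]$, such that every NOD scheme satisfying Condition 4 has*
$$\limsup_{n\to\infty}\frac{(\log n)^{a/D}}{\sqrt n}\,\Delta_n>0\quad\text{a.s.}$$
*If $D$ is an integer and $a<1$, one can take $\Theta=[0,1]^D$.*

*(b) If Conditions 1–3 hold and $\sup_\theta\mathbb E|H(\theta,X_1)|^q<\infty$ for some $q>2$, then some NOD half-sampling scheme, depending on $H$, has*
$$\limsup_{n\to\infty}\frac{(\log n)^{a/D}}{\sqrt{n\log\log n}}\,\Delta_n<\infty\quad\text{a.s.}$$

Consequently, among NOD schemes satisfying Condition 4, the law $(\log n)^\beta\Delta_n/\sqrt n\to0$ a.s. can be achieved for every problem in (b) if and only if $\beta<a/D$. We do not know whether the factor $\sqrt{\log\log n}$ is needed.

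For linear functions the two bounds agree, including the constant. Suppose that $u\ge3$ and $X_1$ has a density $f$ on $[0,1]^u$. Let $\Lambda_n$ be the minimum of $\sum|X_j-X_k|^2$ over all collections of $\lfloor n/2\rfloor$ disjoint pairs $\{j,k\}\subset\{1,\ldots,n\}$. Redmond and Yukich (1996) proved that, for a constant $\beta_u\in(0,\infty)$,
$$\frac{\Lambda_n}{n^{1-2/u}}\xrightarrow{\text{a.s.}}\lambda^2,\qquad\text{where }\lambda:=\Big(\beta_u\int f^{1-2/u}\Big)^{1/2}.\tag{1}$$

**Theorem 3.** *Let $u\ge3$ and let $X_1$ have a density $f$ on $[0,1]^u$. Let $\Theta$ be the Euclidean unit ball and $H(\theta,x)=\langle\theta,x\rangle$.*

*(a) Every NOD half-sampling scheme has $\limsup_n\Delta_n/n^{1/2-1/u}\ge\lambda$ a.s.*

*(b) Some NOD half-sampling scheme has $\Delta_n/n^{1/2-1/u}\to\lambda$ a.s.*

**Theorem 4.** *In the setting of Theorem 3, suppose that $f$ is bounded away from zero on $[0,1]^u$. Then some NOD half-sampling scheme has $\Delta_n=O_{\mathbb P}(1)$.*

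In the setting of Theorem 4, NOD half-samples can therefore achieve $\Delta_n/n^{1/p}\to0$ in probability for every $p>0$. They can achieve it almost surely exactly when $p<2u/(u-2)$.

## 3 Examples of resampling schemes

Theorem 1 covers Efron's bootstrap, the Bayesian bootstrap scaled to have mean-one weights, and uniformly chosen half-samples. It does not require exchangeability.

Theorem 2(a) also covers matched pairs, as well as stratified and pivotal resampling of $\lfloor n/2\rfloor$ points after any data-dependent ordering. The last two are negatively associated (Gerber et al., 2019), and hence NOD.

Our constructions use the following *rewired pairs*. Let $n=2m$, partition $\{1,\ldots,n\}$ into $m$ ordered *base pairs*, and fix $s\in(0,1/2]$.

1. Group the base pairs into couples uniformly at random, leaving one out if $m$ is odd.
2. Rewire each couple independently with probability $s$. This means replacing its two pairs by one of the two other pairings of the same four indices, chosen by a fair coin. The new pairs take the labels of the old ones and are ordered by a fixed rule.
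3. Denote the resulting *final pairs* by $(j_i,j_i')$, $i\le m$. Draw signs $\sigma\in\{-1,1\}^m$ and set $W_{nj_i}=1+\sigma_i$ and $W_{nj_i'}=1-\sigma_i$.

If $\sigma$ and $-\sigma$ have the same law given the final pairs, the result is a half-sample. By symmetry, it is NOD exactly when
$$\mathbb P^*(\xi_{nj}=1\ \forall j\in A)\le2^{-|A|}\qquad\text{for all }A\text{ with }|A|\ge2.\tag{2}$$
Since the marginals do not depend on the data, such weights are then also NOD unconditionally.

## 4 Proofs

We write $L=\log n$, $\gamma=a/D$, and often $\xi_j=\xi_{nj}$. The positive constants $c,C$ do not depend on $n$ and may change between occurrences. NOD variables have nonpositive covariances, and they remain NOD under coordinatewise maps that are all nondecreasing or all nonincreasing.

**Lemma 1.** *If $Y_1,\ldots,Y_n$ are centered and NOD, and $q>2$, then*
$$\mathbb E\Big|\sum_jY_j\Big|^q\le C_q\sum_j\mathbb E|Y_j|^q+C_q\Big(\sum_j\mathbb EY_j^2\Big)^{q/2}.$$

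*Proof.* This is Corollary 2.2 of Asadian et al. (2006). ∎

Consider an NOD scheme satisfying Condition 4. Let $S=|\sum_j\xi_jv_j|$, where the $v_j$ lie in $[-1,1]$ or $[-1,1]^u$ and are fixed given the data. Applying Lemma 1 separately to the positive and negative coefficients in each coordinate, and then using Hölder's inequality, gives
$$\mathbb E^*S^q\le Cn^{q/2},\qquad \mathbb E^*S^2\le t^2+Cn\,\mathbb P^*(S>t)^{1-2/q}\quad(t>0).\tag{3}$$
Here $C$ may depend on the data sequence, but not on the $v_j$.

**Proof of Theorem 1.** We use the following case of Proposition 2.1 of Chernozhukov et al. (2017). Let $Y_1,\ldots,Y_{2N}\in\mathbb R^N$ be independent and centered, with entries bounded by $B\ge1$. Suppose that each coordinate of $\sum_jY_j$ has variance between $cN$ and $CN$. Then the probability that $\sum_jY_j$ lies in a rectangle differs from that for the centered Gaussian vector with the same covariance by $O((B^2\log^7N/N)^{1/6})$, uniformly over rectangles.

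Fix $\varepsilon\in(0,1)$ and $\theta$ such that $Z_j=H(\theta,X_j)$ has variance $v>0$. Put $\xi_{nj}=0$ for $j>n$. With probability tending to one, for all $n,n'\in(N,2N]$,
$$\max_j|\xi_{nj}|\le N^{1/10},\qquad\Big|\sum_j\xi_{nj}\xi_{n'j}-V_n\mathbf 1\{n=n'\}\Big|\le N^{2/3}.\tag{4}$$
These bounds follow from Markov's inequality with large $q$ and a union bound. For $n\ne n'$, apply (3) conditionally on row $n'$. For $n=n'$, apply Lemma 1 to the centered versions of $(\xi_{nj}^+)^2$ and $(\xi_{nj}^-)^2$.

Condition on weights satisfying (4). Let $Y_j=(\xi_{nj}(Z_j-\mathbb EZ_1))_{N<n\le2N}$ and $t_n=(1-\varepsilon)\sqrt{2vV_n\log n}$. The event that $|\sum_j\xi_{nj}Z_j|\le t_n$ for all $n\in(N,2N]$ places $\sum_jY_j$ in a translate of a symmetric rectangle. By the Gaussian approximation and Anderson's inequality, its probability is at most
$$\mathbb P(|G_n|\le t_n\ \forall n\in(N,2N])+o(1),$$
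where the $G_n$ are centered Gaussian variables with variances $(1+o(1))vV_n$ and correlations $O(N^{-1/3})$. Slepian's inequality, comparing with equicorrelated variables, shows that this tends to zero.

Hence $\Delta_n>t_n$ for some $n\in(N,2N]$ with probability tending to one, and so $\Delta_n>t_n$ infinitely often almost surely. Taking countably many $\varepsilon$ and $\theta$ completes the proof. ∎

**Proof of Theorem 2(a).** Let $r_1(x),r_2(x),\ldots$ be the binary digits of the fractional part of $x$, written as signs. Take $\Theta=\mathbb N\cup\{\infty\}$ with $d(l,l')=\min(l,l')^{-1/D}$ for $l\neq l'$. Put $H(l,x)=l^{-\gamma}r_l(x)$ and $H(\infty,x)=0$. Conditions 1–3 hold with $M=c_0=2$, and for every $K$,
$$\Delta_n\ge cK^{-\gamma}\max_{l\le K}|S_l|,\qquad S_l:=\sum_j\xi_jr_l(X_j).\tag{5}$$

For $\Theta=[0,1]^D$ and $a<1$, list the dyadic subcubes $Q_1,Q_2,\ldots$ in order of nonincreasing side length $\rho_l$, so that $\rho_l\ge l^{-1/D}/2$. Let $\phi_l$ be the product of one-dimensional tent functions that is supported on $Q_l$ and equals one at its center. Put
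$$H(\theta,x)=\sum_l\rho_l^a\,r_l(x)\phi_l(\theta).$$
Its increments are at most $C\sum_{k\ge0}2^{-ka}\min(1,2^k|\theta-\theta'|)\le C|\theta-\theta'|^a$.

The tents of cubes larger than $Q_l$ are affine in each coordinate on $Q_l$. All remaining tents other than $\phi_l$ vanish at its center and corners. Thus the value of $H(\cdot,x)$ at the center of $Q_l$, minus its average over the corners, equals $\rho_l^ar_l(x)$. This again gives (5).

In either case, let $K=\lceil32L\rceil$ and $v_j=(r_l(X_j))_{l\le K}$. For $j\ne k$, Hoeffding's inequality gives $\mathbb P(\langle v_j,v_k\rangle>K/2)\le n^{-4}$. So almost surely, for all large $n$, these inner products are at most $K/2$ for all distinct $j,k\le n$. Since $\mathbb E^*\xi_j\xi_k\le0$ and $\mathbb E^*(\sum_j\xi_j)^2\ge0$,
$$\sum_{l\le K}\mathbb E^*S_l^2\ge KV_n+\frac K2\sum_{j\ne k}\mathbb E^*\xi_j\xi_k\ge\frac{KV_n}2.$$
Some $l\le K$ therefore has $\mathbb E^*S_l^2\ge V_n/2$. By (3), $\mathbb P^*(|S_l|>\sqrt{V_n}/2)$ is bounded away from zero. The result follows from (5) and the second Borel–Cantelli lemma under $\mathbb P^*$. ∎

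We turn to the constructions. It suffices to treat large even $n=2m$. For the finitely many small even $n$, use a uniform half-sample. For odd $n$, run the construction afresh on the first $n-1$ observations and give $X_n$ an independent fair sign. This preserves NOD and changes the error by at most $F(X_n)$, where $F(x)=\sup_\theta|H(\theta,x)|$.

Call a law $\nu$ on $\{-1,1\}^m$ *$\kappa$-flat* if it is invariant under $\sigma\mapsto-\sigma$ and
$$\nu(\sigma_B=\tau)\le2^{-|B|}\exp(\kappa|B|^2/m)$$
for all $B\subset\{1,\ldots,m\}$ and $\tau\in\{-1,1\}^B$. Call a set of indices *split* if it contains no final pair.

**Lemma 2.** *In the rewiring of Section 3:*

*(i) A set $A$ of size $k\ge2$ is split with probability at most $\exp(-sk^2/(40m))$.*

*(ii) If $\sigma$ is independent of the rewiring and its law is $(s/40)$-flat, the weights are NOD.*

*(iii) With probability at least $1-e^{-sm/6}$, at most $2sm$ base pairs are rewired.*

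*Proof.* Mark the $k'\ge k/2$ base pairs that meet $A$. If $k'=1$, then $k=2$ and $A$ is split with probability at most $s\le1/2$, which suffices.

Suppose that $k'\ge2$. Each couple of two marked pairs independently produces a final pair inside $A$ with probability at least $s/2$. Reveal the couples successively, adding a dummy pair if $m$ is odd. At step $i=0,\ldots,\lfloor k'/2\rfloor-1$, choose an unrevealed marked pair and reveal its partner. The partner is uniform among at most $m$ candidates, of which at least $k'-2i-1$ are marked. Hence $A$ is split with probability at most
$$\prod_i\Big(1-\frac{s(k'-2i-1)}{2m}\Big)\le\exp\Big(-\frac{s\lfloor k'^2/4\rfloor}{2m}\Big).$$
Since $\lfloor k'^2/4\rfloor\ge k'^2/5\ge k^2/20$, this proves (i).

The event in (2) is impossible unless $A$ is split. If $A$ is split, the event prescribes exactly $k$ coordinates of $\sigma$. Thus (i) and flatness give (2), proving (ii). Part (iii) is the binomial Chernoff bound. ∎

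We obtain flat laws by tilting. Let $\mathbb E_0$ and $\mathbb P_0$ refer to independent fair signs. Given vectors $z_i$, write $T=\sum_i\sigma_iz_i$ and $T_B=\sum_{i\in B}\sigma_iz_i$. For an even function $h\ge0$, the *$h$-tilt* is the symmetric law $\nu$ with density $h(T)/Z$ relative to $\mathbb P_0$, where $Z=\mathbb E_0h(T)$. It satisfies
$$2^{|B|}\nu(\sigma_B=\tau)=\frac1Z\Psi\Big(\sum_{i\in B}\tau_iz_i\Big),\qquad\Psi(t):=\mathbb E_0h(t+T-T_B).\tag{6}$$
The function $\Psi$ is even, and $Z=\mathbb E_0\Psi(T_B)$. If the density is at most $C_0$, Hoeffding's inequality also gives, for real $w_i$,
$$\nu\Big(\Big|\sum_i\sigma_iw_i\Big|>t\Big(\sum_iw_i^2\Big)^{1/2}\Big)\le2C_0e^{-t^2/2}.\tag{7}$$

**Lemma 3.** *Let $y_1,\ldots,y_m\in[-1,1]^K$ and $\kappa\in(0,1)$. There is a $\kappa$-flat law with density at most $2$ under which, surely,*
$$\Big\|\sum_i\sigma_iy_i\Big\|_\infty\le C\sqrt{m\log(2K/\kappa)},$$
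*where $C$ is an absolute constant.*

*Proof.* Put $z_i=y_i/\sqrt m$. For $b>1$, choose an even $C^2$ function $\psi:\mathbb R\to[0,1]$ that equals one on $[-b,b]$ and vanishes outside $[-b-1,b+1]$, with its first two derivatives bounded by an absolute constant. Use the tilt by $h(t)=\prod_l\psi(t_l)$.

For every $B$, we have $\mathbb P_0(\|T-T_B\|_\infty>b-1)\le\eta:=2Ke^{-(b-1)^2/2}$. If $\eta\le1/2$, the density is therefore at most $1/Z\le1+2\eta$. This bounds (6) by $1+2\eta k^2/m$ when $k=|B|\ge\sqrt m$.

If $k<\sqrt m$, then $\|T_B\|_\infty\le k/\sqrt m<1$. The second partial derivatives of $h$ are bounded and vanish on $[-b,b]^K$. Those of $\Psi$ are thus bounded by $C\eta$ on $[-1,1]^K$. Since $\Psi$ is even,
$$|\Psi(t)-\Psi(0)|\le CK^2\eta k^2/m$$
at every possible value $t$ of $T_B$. As $Z$ is an average of these values of $\Psi$, (6) is at most $1+CK^2\eta k^2/m$. Taking $b$ to be a large multiple of $\sqrt{\log(2K/\kappa)}$ proves the lemma. ∎

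**Proof of Theorem 2(b).** Fix $k_0\ge0$ with $2^{-k_0}\le\delta$. For $k\ge k_0$, let $\Theta_k$ be a $2^{-k}$-net with at most $c_02^{kD}$ points. For $k>k_0$, give each $\theta\in\Theta_k$ a parent $\theta^-\in\Theta_{k-1}$ at distance less than $2^{1-k}$.

Since $F\le\max_{\theta\in\Theta_{k_0}}|H(\theta,\cdot)|+M$, we have $\mathbb EF(X_1)^q<\infty$. In particular, $F(X_n)=o(n^{1/q})$ a.s., so the adjustment for odd $n$ is negligible. Put
$$\alpha=\frac{2\gamma+1}{q-2},\qquad s=L^{-2\alpha-2\gamma-1}.$$

*Base pairs.* We use the coding argument of Kolmogorov and Tikhomirov (1959). To each $x$ with $F(x)\le L^\alpha$, assign the code
$$\big(\lfloor2^{ka}H(\theta,x)\rfloor:\ \theta\in\Theta_k,\ k_0\le k\le k_1\big).$$
An entry at level $k_0$ has at most $CL^\alpha$ possible values. By Condition 2, any other entry has at most $C$ possible values given its parent's entry. There are consequently at most $\exp(C\log L+C2^{k_1D})$ codes. Choose $k_1$ so that $2^{k_1D}\asymp L$ and this number is at most $\sqrt n$. Two points with the same code satisfy
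$$\sup_\theta|H(\theta,x)-H(\theta,x')|\le(1+2M)2^{-k_1a}\le CL^{-\gamma}.$$

Form as many pairs as possible from observations with equal codes, and call these pairs good. Pair the remaining observations arbitrarily. At most $\sqrt n$ of them have $F(X_j)\le L^\alpha$. Let $y_i(\theta)$ be the difference of $H(\theta,\cdot)$ across base pair $i$ if that pair is good, and zero otherwise.

*Signs.* Let $k_2$ be the least integer with $2^{-k_2a}\le L^{-\gamma-1/2}$. Then $|\Theta_{k_2}|\le L^C$. Lemma 3, after scaling, gives an $(s/40)$-flat law with density at most $2$ under which
$$\max_{\theta\in\Theta_{k_2}}\Big|\sum_i\sigma_iy_i(\theta)\Big|\le CL^{-\gamma}\sqrt{n\log L}.\tag{8}$$
Rewire with probability $s$, independently of the signs. The weights are NOD by Lemma 2.

*Error.* Let $y_i'$ be the difference across final pair $i$, and put $S(\theta)=\sum_i\sigma_iy_i'(\theta)$, so that $\Delta_n=\sup_\theta|S(\theta)|$. Let $J$ consist of the indices in base pairs that are rewired or not good. Almost surely $\sum_{j\le n}F(X_j)^q\le Cn$ for all large $n$. On the event in Lemma 2(iii), for every $\theta$,
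$$\begin{aligned}\sum_i(y_i'(\theta)-y_i(\theta))^2&\le8\sum_{j\in J}F(X_j)^2\\&\le CL^{2\alpha}(\sqrt n+sn)+CnL^{-\alpha(q-2)}\le CnL^{-2\gamma-1}.\end{aligned}$$
Condition on such a rewiring. By (7) with $t=C\sqrt L$, outside an event of probability $n^{-2}$, the values of $S$ on $\Theta_{k_2}$ differ from the sums in (8) by at most $C\sqrt nL^{-\gamma}$.

Next apply (7) with $t=C\sqrt{L+k}$, and take a union bound over all $k>k_2$ and $\theta\in\Theta_k$. Outside an event of probability $n^{-2}$,
$$|S(\theta)-S(\theta^-)|\le C2^{-ka}\sqrt{n(L+k)}$$
for all these points. The bounds sum over $k>k_2$ to at most $C\sqrt nL^{-\gamma}$. The union of the nets is dense and $S$ is continuous, so
$$\mathbb P^*\big(\Delta_n>CL^{-\gamma}\sqrt{n\log L}\big)\le2n^{-2}+e^{-sm/6}.$$
The Borel–Cantelli lemma completes the proof. ∎

For Theorem 3, the rewiring probability must be polynomially small, so Lemma 3 would cost a factor $\sqrt{\log n}$. We instead tilt toward a bounded law that has the original covariance and is strictly sub-Gaussian in the sense of Buldygin and Kozachenko (2000).

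**Lemma 4.** *For each $\eta\in(0,1)$ and $K\in\mathbb N$ there is $C_1$ with the following property. Suppose that $z_1,\ldots,z_m\in\mathbb R^K$ satisfy $\sum_iz_iz_i^\top=I$ and $\ell:=\max_i|z_i|^2\le1/C_1$. Then there is a $(C_1m\ell^2)$-flat law, with density at most $C_1$, under which every coordinate of $T=\sum_i\sigma_iz_i$ has absolute value in $[1-\eta,1+\eta]$.*

*Proof.* Constants in this proof depend on $\eta$ and $K$. Let $U=\alpha\zeta+\beta(U_1+\cdots+U_8)$, where $\zeta$ is a fair sign and the $U_i$ are uniform on $[-1,1]$, all independent. Choose $\alpha,\beta>0$ so that $\mathbb EU^2=1$ and $\big||U|-1\big|\le\eta$. The density $g$ of $U$ is even, $C^6$, and compactly supported. Since $\sinh t/t\le e^{t^2/6}$,
$$\mathbb Ee^{tU-t^2/2}\le\cosh(\alpha t)e^{-\alpha^2t^2/2}\le1-c\min(t^4,1).$$

Use the tilt by $h(t)=\prod_lg(t_l)/\varphi(t_l)$, where $\varphi$ is the standard normal density. This $h$ has the required support and bounded derivatives through order six. For a standard Gaussian vector $G$, put
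$$\Gamma(t)=\mathbb Eh(G+t)=\prod_l\mathbb Ee^{t_lU-t_l^2/2},\qquad w=\min(|t|^2,1).$$
The function $\Gamma$ is even, with $\Gamma(0)=1$ and $\nabla^2\Gamma(0)=0$. Hence $\|\nabla^2\Gamma(t)\|\le Cw$, and the bound above gives $\Gamma(t)\le1-cw^2$.

Let $\Phi(t)=\mathbb E_0h(T+t)$. Following Lindeberg, replace the signs one at a time by standard normal variables. The first three moments agree, so $\Phi-\Gamma$ and its derivatives through order two are bounded by $C\sum_i|z_i|^4\le C\ell$. In particular, $Z=\Phi(0)\ge1/2$ when $\ell$ is small. Since $\Phi-\Gamma$ is even,
$$\Phi(t)-Z\le-cw^2+C\ell w,\qquad\|\nabla^2\Phi(t)\|\le C(w+\ell).\tag{9}$$

Fix a nonempty $B$ and put $v=|B|\ell$. We have $\Phi(t)=\mathbb E_0\Psi(t+T_B)$, where $T_B$ is symmetric, $\mathbb E_0|T_B|^2\le v$, and $\mathbb E_0|T_B|^4\le3v^2$. Taylor's formula gives
$$|\Phi(t)-\Psi(t)|\le Cv\|\nabla^2\Psi(t)\|+Cv^2,\qquad\|\nabla^2\Phi(t)-\nabla^2\Psi(t)\|\le Cv.$$
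Combining these with (9) and $\ell\le v$, we obtain, for every $t$,
$$\Psi(t)-Z\le-cw^2+Cvw+Cv^2\le Cv^2.$$
Thus (6) is at most $1+C|B|^2\ell^2$, as required. ∎

**Proof of Theorem 3.** Here $\Delta_n=|\sum_j\xi_jX_j|$. Put $b_n=n^{1/2-1/u}$.

(a) Let $n$ be even, and put $c_{jk}=-\mathbb E^*\xi_j\xi_k\ge0$ for $j\ne k$. The sum of all the signs is zero, and the sum over a set $A$ of odd size has square at least one. Therefore
$$\sum_{k\ne j}c_{jk}=1\quad\text{for all }j,\qquad\sum_{\{j,k\}\subset A}c_{jk}\le\frac{|A|-1}2\quad\text{for }|A|\text{ odd}.$$
By Edmonds (1965), the nonnegative solutions of these constraints are exactly the convex combinations of indicator vectors of perfect matchings. Expanding the square gives the Sen–Yates–Grundy formula, and hence
$$\mathbb E^*\Delta_n^2=\sum_{j<k}c_{jk}|X_j-X_k|^2\ge\Lambda_n.$$
Fix $0<\lambda'<\lambda$. By (1), and (3) with $q=6$, almost surely, for all large even $n$,
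$$\mathbb P^*(\Delta_n>\lambda'b_n)\ge c(b_n^2/n)^{3/2}=cn^{-3/u}.$$
These probabilities have infinite sum because $u\ge3$. The second Borel–Cantelli lemma proves (a).

(b) Among any $2k$ points of $[0,1]^u$, two are within distance $Ck^{-1/u}$. Removing such pairs successively shows that any $2k$ points have a perfect matching with total squared length at most $Ck^{1-2/u}$. In particular, $\Lambda_n\le Cb_n^2$.

Take a matching attaining $\Lambda_n$ as the base pairs, with differences $y_i$. Call its $\lceil n/L^6\rceil$ longest pairs long, and the others short. The long pairs form an optimal matching of their own endpoints, so
$$\sum_{\text{long}}|y_i|^2\le Cb_n^2/L^2,\qquad\max_{\text{short}}|y_i|^2\le Cn^{-2/u}L^4.$$
The second bound holds because a short squared length is at most the average long squared length.

Let $(\mu_l,e_l)$ be those orthonormal eigenpairs of $\sum_{\text{short}}y_iy_i^\top$ for which $\mu_l\ge b_n^2/L^2$. Let $\bar y_i$ be the projection of $y_i$ onto the span of the $e_l$ if pair $i$ is short, and zero otherwise. Then
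$$\sum_i|y_i-\bar y_i|^2=\Lambda_n-\sum_l\mu_l\le Cb_n^2/L^2.\tag{10}$$
The vectors $z_i=(\langle\bar y_i,e_l\rangle/\sqrt{\mu_l})_l$ satisfy $\sum_iz_iz_i^\top=I$ and $\max_i|z_i|^2\le CL^6/n$.

Fix $\eta\in(0,1)$ and draw the signs from Lemma 4, using independent signs if no eigenpair was retained. Their law is $(C_\eta L^{12}/n)$-flat. Since $|\sum_i\sigma_i\bar y_i|^2=\sum_l\mu_lT_l^2$, equation (10) gives
$$\bigg|\Big|\sum_i\sigma_i\bar y_i\Big|-\sqrt{\Lambda_n}\bigg|\le C(\eta+1/L)b_n.$$

Rewire independently with $s=n^{-2/u}/L^2$. For large $n$ we have $s/40\ge C_\eta L^{12}/n$, so the weights are NOD by Lemma 2. On the event in Lemma 2(iii), the final differences $y_i'$ satisfy
$$\sum_i|y_i'-\bar y_i|^2\le Cb_n^2/L^2+Csn\le Cb_n^2/L^2.$$
Applying (7) in each coordinate gives $|\sum_i\sigma_i(y_i'-\bar y_i)|\le Cb_n/\sqrt L$ outside an event of probability $C_\eta n^{-3}$. Hence there is $n_\eta$, not depending on the data, such that
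$$\mathbb P^*\big(|\Delta_n-\sqrt{\Lambda_n}|>C\eta b_n\big)\le n^{-2}\qquad(n\ge n_\eta),$$
where $C$ depends only on $u$. Let $\eta$ decrease to zero slowly enough with $n$ that $n\ge n_\eta$. The Borel–Cantelli lemma and (1) prove (b). ∎

In the last construction, the signs are tilted after the rewiring. The resulting small violation of (2) is removed by occasionally using a uniform half-sample.

**Proof of Theorem 4.** Put $s=1/L$ and $\Sigma=\operatorname{Cov}(X_1)$, which is positive definite.

*Pairs.* Divide $[0,1]^u$ into congruent cubes whose side is comparable to $s$ and at most $s/(2\sqrt u)$. With probability tending to one, every cube contains an observation. If some cube does not, use a uniform half-sample. Otherwise, order the cubes so that consecutive ones are adjacent, list the observations in that order, and pair them consecutively. Every base pair then has length at most $s$.

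Rewire with probability $s$, and let $y_i$ be the final differences. We claim that the event
$$\mathcal G=\Big\{sm\Sigma\preceq\sum_iy_iy_i^\top\preceq3sm\Sigma\Big\}$$
has probability tending to one. The unchanged pairs contribute $O(s^2m)$ to the sum. There are $(1+o_{\mathbb P}(1))sm/2$ rewired couples, and given their number, their base pairs are sampled without replacement. Each couple contributes $2(x-x')(x-x')^\top+O(s)$, where $x,x'$ are the first points of its base pairs. The empirical covariance of all first points tends to $\Sigma$, since each is within $s$ of its partner. Chebyshev's inequality now gives $(sm)^{-1}\sum_iy_iy_i^\top\to2\Sigma$ in probability.

*Signs.* Off $\mathcal G$, use independent signs. On $\mathcal G$, use the tilt with $z_i=y_i$ and
$$h(t)=\prod_{l=1}^u\Big(\frac{\sin(t_l/(2u))}{t_l/(2u)}\Big)^2=\mathbb E\cos\langle U,t\rangle,$$
where $U$ has independent symmetric triangular coordinates on $[-1/u,1/u]$. Put $\alpha_i=\langle U,y_i\rangle\in[-1,1]$. Since $\cos\alpha_i>0$, for every $t$,
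$$\mathbb E_0h(T-t)=\mathbb E_U\Big(\cos\langle U,t\rangle\prod_i\cos\alpha_i\Big)\le\mathbb E_U\prod_i\cos\alpha_i=Z.$$
As in Esseen's concentration inequality, this implies $\mathbb P_0(\|T-t\|_\infty\le1)\le CZ$, because $h\ge c$ on $[-1,1]^u$. Consequently,
$$\nu(|T|>r)\le C\sum_{t\in\mathbb Z^u,\ |t|>r-\sqrt u}\ \prod_l(1+t_l^2)^{-1}.\tag{11}$$
The right side does not depend on $n$ and tends to zero as $r\to\infty$. Since $\Delta_n=|T|$, this scheme has $\Delta_n=O_{\mathbb P}(1)$.

*Orthant probabilities.* For $|A|=k\ge2$, put $R(A)=2^k\mathbb P^*(\xi_j=1\ \forall j\in A)$. We show that, for large $n$,
$$R(A)\le1+C_2s\min(1,k^2/m).\tag{12}$$
On $[-1,1]$ we have $e^{-x^2}\le\cos x\le e^{-x^2/2}$. Thus $Z\ge c(sm)^{-u/2}$ on $\mathcal G$. If $k>n^{2/3}$, Lemma 2(i) and $h\le1$ give
$$R(A)\le Cn^{u/2}e^{-sk^2/(40m)}\le1.$$

Suppose that $k\le n^{2/3}$. Condition on a rewiring in $\mathcal G$ that splits $A$, and let $B$ label the $k$ final pairs meeting $A$. Since $k=o(sm)$, we have $\sum_{i\notin B}y_iy_i^\top\succeq csmI$, and therefore
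$$\frac1Z\,\mathbb E_U\Big(|U|^2\prod_{i\notin B}\cos\alpha_i\Big)\le\frac C{sm}.$$
By (6),
$$2^k\nu(\sigma_B=\tau)-1=\frac1Z\,\mathbb E_U\bigg[\Big\{\cos\Big(\sum_{i\in B}\tau_i\alpha_i\Big)-\prod_{i\in B}\cos\alpha_i\Big\}\prod_{i\notin B}\cos\alpha_i\bigg].$$
The expression in braces is at most $\frac12\sum_{i\in B}\alpha_i^2$. By induction using the cosine addition formula, it is also at most $\sum_{\{i,i'\}\subset B}|\alpha_i\alpha_{i'}|$. Writing $\rho_j$ for the length of the final pair containing $j$, we obtain
$$2^k\nu(\sigma_B=\tau)\le1+\frac C{sm}\min\Big(k,\sum_{\{j,j'\}\subset A}\rho_j\rho_{j'}\Big).\tag{13}$$
This bound also holds off $\mathcal G$, where the signs are independent.

The first term in the minimum gives $R(A)\le(1+s)\,\mathbb P^*(A\text{ is split})$ for large $n$. This proves (12) if $k^2\ge m$. It also proves (12) if $A$ contains a base pair, since $A$ is then split with probability at most $s$.

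In the remaining case, distinct $j,j'\in A$ belong to different base pairs. Each of these pairs is rewired with probability at most $s$, and both are rewired with probability at most $s^2+s/(m-1)$. Since $\rho_j\le s+\sqrt u\,\mathbf 1\{\text{the pair of }j\text{ is rewired}\}$, we have $\mathbb E^*\rho_j\rho_{j'}\le Cs^2$. Averaging (13) proves (12).

*Mixing.* For a uniform half-sample, the quantity corresponding to $R(A)$ is zero if $k>m$. For $2\le k\le m$, it equals
$$\prod_{i<k}\Big(1-\frac i{2m-i}\Big)\le e^{-k(k-1)/(4m)}\le1-c_2\min(1,k^2/m).$$
Use a uniform half-sample with probability $C_2s/c_2$, and the scheme above otherwise. By (12), the mixture satisfies (2), so it is NOD. The mixing probability tends to zero, so $\Delta_n=O_{\mathbb P}(1)$ still holds. ∎
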